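# Predictable Feature Selection: Tight Regret Bounds for Deterministic Online Sparse Linear Regression under RIP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kale, Karnin, Liang and Pál showed that, under the restricted isometry property (RIP), a learner that reads $k_0$ of $d$ features per round can learn a $k$-sparse linear model with regret polynomial in $d$ and logarithmic in the horizon $T$. Their learner picks features at random. We determine what survives when the learner is deterministic or, more generally, when its queries can be foreseen.

If RIP holds on every long prefix of the data, it does not help at all. With noise level $\sigma$ and $N\approx(d/k_0)^k$, the optimal regret is of order $\min\{T,\,N+\sigma^2\sqrt{NT}\}$ up to exponentially long horizons, just as with no assumption. If instead every long block of the data has restricted condition number at most $\kappa$, a deterministic learner has regret polylogarithmic in $T$. For fixed $k$, and a sufficiently large fixed budget and order of conditioning, the optimal exponent of $d$ is then exactly
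$$\left\lfloor k\Big(\frac{\kappa^2-1}{\kappa^2+1}\Big)^2\right\rfloor+1 .$$
The lower bounds use no complexity assumptions.

## 1 Introduction

When features are expensive, the rule for choosing them is often public. A clinic follows a testing protocol, and a sensor network follows a schedule. The examples that arrive may then depend on which features are about to be measured, and the measured entries need not be representative of the others.

In *online sparse linear regression*, a learner reads at most $k_0$ coordinates of each vector $x_t\in\mathbb R^d$, predicts the label, and pays the squared error. It is compared with the best $k$-sparse linear predictor. Foster et al. [9] proved that the problem is computationally hard. Kale et al. [13] made it tractable in two settings:

- For labels generated by a sparse model, with RIP on all long *prefixes* of the data, they obtain regret $\tilde O(k^2(d/k_0)^3)$.
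- For arbitrary labels, with a bounded restricted condition number on all long *blocks*, they obtain regret of order $T^{2/3}$.

Both algorithms choose their queries at random, and both analyses treat the data as independent of these choices. Batch sparse recovery under RIP needs no randomness, so one may hope to remove it here too. We show that this is impossible, and we compute the price.

### 1.1 Summary of Results

We study learners whose queries are *announced*: nature sees the query before it chooses the example. Deterministic learners are a special case. Our lower bounds hold for all such learners, including randomized, improper and inefficient ones. Our upper bounds are attained by deterministic learners.

Let $N=\binom dk/\binom{k_0}k\ge(d/k_0)^k$ and $\delta=(\kappa^2-1)/(\kappa^2+1)$.

| Labels | Assumption on the features | Regret with announced queries |
|---|---|---|
| realizable | RIP on prefixes, any constant | $\tilde\Theta(\min\{T,\ N+\sigma^2\sqrt{NT}\})$ |
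| realizable | condition number $\kappa$ on blocks of logarithmic length | $\tilde\Theta(\min\{T,\ d^{\lfloor\delta^2k\rfloor+1}\})$ |
| arbitrary | independent signs | $\Omega(kT/k_0^2)$ |

The first row (Section 2) holds up to horizons exponential in $d/k_0$, and hides factors polynomial in $k_0$. Without noise, the hard instance for a deterministic learner is one fixed sequence that satisfies every hypothesis of Theorem 2 in [13]. Randomness therefore lowers the exponent of $d$ from $k$ to a constant.

The second row (Section 3) is our main result. It is stated here for fixed $k$ and a large fixed budget. The theorems also describe how the exponent depends on the budget, up to an additive $k$ in the budget. The RIP constant $1/5$ used in [13] corresponds to $\kappa=3/2$, where the exponent is $\lfloor25k/169\rfloor+1$. When $k$ grows, polynomial regret is possible if and only if $\kappa=1+O(k^{-1/2})$.

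The third row (Section 4) is a short observation that completes the picture.

### 1.2 Related work

The closest work is [13]. Ito et al. [12] and Li et al. [14] treat the realizable model under other conditions on the design. In particular, [14] obtains regret $\tilde O(k^2(d/k_0)^2)$ under a compatibility condition, again by random sampling. For i.i.d. examples, as in [17], the features cannot depend on the queries and our question does not arise.

Cao et al. [5] prove a regret lower bound of order $\sqrt{dT/(kk_0)}$ without RIP or realizability. Lower bounds for attribute-efficient batch learning appear in [6, 10]. These bounds apply to learners with private randomness, and they are polynomial in $d$. This is unavoidable, since such learners can always reach regret $\mathrm{poly}(d)\sqrt T$ given enough time [9]. We know of no earlier lower bound specific to deterministic or announced queries. In statistical terms, announced queries allow entries to be missing not at random [19].

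Several of our tools are classical.

- Hiding a set behind answers that do not depend on it goes back to oracle lower bounds for submodular maximization [18]. The change of measure in Section 2 is the one used for bandits [2].
- The bias bound in Lemma 13 is a form of Wielandt's inequality [11].
- Algorithm 1 combines a bounded search tree [8] with a discarding rule in the spirit of Misra and Gries [15].
- The algorithm for Theorem 15 is a form of iterative hard thresholding [4]. The scale $k^{-1/2}$ is also the limit for orthogonal matching pursuit run for $k$ steps [16], but there it constrains only one algorithm.

### 1.3 Notation and Preliminaries

For $V\subseteq[d]$, the vector $x(V)$ agrees with $x$ on $V$ and is zero elsewhere, and $1_V$ is the indicator vector of $V$. A *sign* is a uniform element of $\{-1,1\}$. The letters $c,C$ denote positive universal constants, and $\tilde O,\tilde\Theta$ hide logarithmic factors. The next two conditions are those of [13].

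**Definition 1.** A matrix $X$ with $n$ rows satisfies RIP$(\epsilon,K)$ if $1-\epsilon\le\|Xv\|_2/\sqrt n\le1+\epsilon$ for all $K$-sparse unit vectors $v$. A sequence satisfies *prefix RIP*$(\epsilon,K,t_0)$ if, for every $t\ge t_0$, the matrix $X_t$ with rows $x_1,\dots,x_t$ satisfies RIP$(\epsilon,K)$.

**Definition 2.** A sequence has the *block bounded restricted condition number property* BBRCNP$(\kappa,K,t_0)$ if the matrix $X$ of any $t_0$ or more consecutive vectors satisfies $\|Xv\|_2\le\kappa\|Xv'\|_2$ for all $K$-sparse unit vectors $v,v'$.

We use two standard concentration bounds.

**Lemma 3.**

(a) Suppose that, conditionally on the past, each $u_t\in\mathbb R^d$ is a linear image of independent signs, with covariance $\Sigma_t\preceq LI$. Fix an interval of $n$ rounds and $0<\theta\le L$. With probability at least $1-2(9d)^Ke^{-c\theta^2n/L^2}$, all $K$-sparse unit vectors $v$ satisfy
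$$\Big|\sum_t\big(\langle u_t,v\rangle^2-v^\top\Sigma_tv\big)\Big|\le\theta n .$$

(b) Let $z_t\in[-1,1]^j$ be chosen before $\eta_t\sim N(0,\sigma^2)$ is drawn. Put $A_n=\sum_{t\le n}z_tz_t^\top$ and $M_n=\sum_{t\le n}\eta_tz_t$. With probability at least $1-p$, for all $n\le T$,
$$M_n^\top(I+A_n)^{-1}M_n\le\sigma^2\big(j\ln(1+T)+2\ln(1/p)\big).$$

Part (a) is Bernstein's inequality for sub-exponential martingale differences, applied on a $1/4$-net of each support, as in [3]. Part (b) is Theorem 1 of [1].

### 1.4 Online Sparse Linear Regression with Announced Queries

Nature fixes a $k$-sparse vector $w^*$ with $\|w^*\|_1\le1$. Round $t=1,\dots,T$ proceeds as follows.

1. The learner announces $S_t\subseteq[d]$ with $|S_t|\le k_0$.
2. Knowing $S_t$ and the past, nature chooses $x_t\in[-1,1]^d$.
3. The learner sees $x_t(S_t)$ and predicts $\hat y_t$.
4. The learner sees $y_t=\langle x_t,w^*\rangle+\eta_t$, where $\eta_t\sim N(0,\sigma^2)$ is fresh noise and $\sigma\in[0,1]$ is known.

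A deterministic learner loses nothing by announcing $S_t$, because nature can compute it from the past. A proper learner in the sense of [13] is a learner of this kind with budget $k_0+k$.

We state our bounds for
$$R_T=\sum_{t=1}^T\Delta_t^2,\qquad\Delta_t=\hat y_t-\langle x_t,w^*\rangle .$$
The regret against $w^*$ is $\mathrm{Regret}_T(w^*)=R_T-2\sum_t\eta_t\Delta_t$. For $\sigma>0$, the processes $\exp\big(\pm\sum\eta_t\Delta_t/(2\sigma^2)-\sum\Delta_t^2/(8\sigma^2)\big)$ are martingales. Hence, with probability at least $1-p$,
$$|\mathrm{Regret}_T(w^*)-R_T|\le R_T/2+4\sigma^2\ln(2/p).\tag{1}$$
The regret against the best $k$-sparse vector is at least $\mathrm{Regret}_T(w^*)$. For comparators in the unit $\ell_1$ ball it is larger by at most $O(k\log(dT/p))$, by (1) applied to each point of a $1/T$-net.

Both realizable lower bounds place in the label a sign that the learner cannot see.

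**Lemma 4.** Suppose that in each of $n$ rounds $\zeta_t$ is a sign independent of $(\hat y_t,f_t)$. Call round $t$ *missed* if $\zeta_t(\hat y_t-f_t)\le0$. With probability at least $1/3$, at least $n/4$ rounds are missed. A missed round with $\langle x_t,w^*\rangle=f_t+\beta\zeta_t$ and $\beta>0$ has $\Delta_t^2\ge\beta^2$.

*Proof.* The number of missed rounds lies in $[0,n]$ and has mean at least $n/2$. In a missed round of the stated form, $\zeta_t\Delta_t\le-\beta$. ∎

## 2 Realizable Model under RIP

Prefix RIP places almost no constraint on a small fraction of the entries of each column. Nature uses this freedom to make every rarely queried feature look like an excellent predictor.

### 2.1 Construction

Fix $\epsilon\in(0,1)$, an order $K\ge k$, a $k$-set $S^*$ and an amplitude $\gamma\in(0,1]$. Put
$$w^*=\frac\gamma k1_{S^*},\qquad\beta_0=\frac\epsilon{4k},\qquad\rho=\frac{\epsilon^2}{64K^2}.$$
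A coordinate is *heavy* at time $t$ if, for some $s\le t$, it belongs to more than $\rho s$ of the sets $S_1,\dots,S_s$. Let $H_t$ be the set of heavy coordinates, and let $L_t=S_t\setminus H_t$.

In round $t$, nature draws a sign $\zeta_t$ and a vector $\xi_t$ with independent uniform entries $\pm(1-\epsilon/4)$. Let $z_t$ be the average of $\xi_t$ over $S^*$. If $S^*$ meets $H_t$, nature plays $x_t=\xi_t$. Otherwise it plays
$$x_t(i)=\begin{cases}z_t&i\in L_t,\\ \xi_t(i)&i\notin L_t\cup S^*,\\ \xi_t(i)+\beta_0\zeta_t&i\in S^*\text{ and }S^*\cap S_t=\emptyset,\\ z_t+\dfrac{k\beta_0\zeta_t}{|S^*\setminus S_t|}&i\in S^*\setminus S_t\text{ and }S^*\cap S_t\ne\emptyset.\end{cases}$$
All entries lie in $[-1,1]$, and no observed entry involves $\zeta_t$. As long as $S^*\cap H_t=\emptyset$,
$$\langle x_t,w^*\rangle=\gamma z_t+\gamma\beta_0\zeta_t\cdot\mathbf 1[S^*\not\subseteq S_t].\tag{2}$$

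### 2.2 Main Result

**Theorem 5.** Let $k\le k_0$ and $d\ge C\epsilon^{-2}K^3k_0\ln(eT)$. Against every learner with announced queries, nature has a strategy under which the following holds with probability at least $1/4$. The features satisfy prefix RIP$(\epsilon,K,C\epsilon^{-2}K\ln d)$, and
$$R_T\ge c\min\Big\{\frac{\epsilon^2}{k^2}T,\ \ \frac{\epsilon^2}{k^2}N+\sigma^2\sqrt{NT}\Big\}.$$

The choice $\epsilon=1/5$, $K=3k$ gives the hypotheses of Theorem 2 in [13]. When $\sigma>0$, nature needs the past labels in order to anticipate a deterministic learner. Without noise, it need not observe anything.

**Corollary 6.** Let $\sigma=0$. Consider a learner that uses $r\ge0$ private random bits in total and announces nothing. If $d\ge C\epsilon^{-2}K^32^rk_0\ln(eT)$, then there is a fixed realizable sequence, satisfying prefix RIP as above, on which the learner's expected regret is at least
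$$c\,\frac{\epsilon^2}{k^2}\min\Big\{T,\Big(\frac d{2^rk_0}\Big)^k\Big\}.$$

*Proof.* Run the learner with all $2^r$ seeds, query the union of the requested sets, and predict the average prediction. This is a deterministic learner with budget $2^rk_0$. By convexity, its regret on any sequence is at most the expected regret of the original learner. Now fix one outcome in the event of Theorem 5. ∎

Theorem 5 is tight up to logarithms and factors polynomial in $k_0/\epsilon$. Predicting zero gives $R_T\le T$, and the other term is attained with no assumption on the features.

**Theorem 7.** Let $k\le k_0\le d$, $N'=\lceil Nk\ln d\rceil$ and $\ell=\ln(2T/p)$. There is a deterministic learner that, against every nature, has with probability at least $1-p$
$$R_T=O\big(N'k_0^2\ell^2+\sigma^2\sqrt{N'T\ell}\big).$$

Theorem 7 and the next lemma are proved in Appendix A.

**Lemma 8.** For every sequence of queries, $|H_T|\le2k_0(2+\log_2T)/\rho$. Against every learner, the construction satisfies prefix RIP$(\epsilon,K,C\epsilon^{-2}K\ln d)$ with probability at least $0.99$.

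*Proof of Theorem 5.* Draw $S^*$ uniformly. A bound on the average over $S^*$ implies the same bound for some fixed $S^*$. The *transcript* consists of the learner's coins, the queries, the observed entries, the numbers $z_t$ and the labels. We compare the real game with two other laws for $S^*$ and the transcript.

- Under $P_0$, the number $z_t$ is an average of $k$ fresh variables $\pm(1-\epsilon/4)$. Coordinates in $L_t$ show $z_t$, and the other queried coordinates show fresh variables $\pm(1-\epsilon/4)$. The label is $\gamma z_t+\gamma\beta_0\zeta_t+\eta_t$.
- The law $P_1$ is the same, except that $\gamma\beta_0\zeta_t$ is left out of the label when $S^*\subseteq S_t$.

By (2), the real game has the transition probabilities of $P_1$ in every round with $S^*\cap H_t=\emptyset$. If also $S^*\not\subseteq S_t$, it has those of $P_0$.

Under $P_0$ the transcript is independent of $S^*$. Lemma 8 and the assumption on $d$ therefore give
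$$P_0(S^*\cap H_T\ne\emptyset)\le0.01,\qquad P_0(S^*\subseteq S_t)\le1/N,\qquad N\ge800.\tag{3}$$

*First bound.* Take $\gamma=1$ and $n=\min\{T,\lfloor N/100\rfloor\}$. Consider the event that $S^*$ avoids $H_n$ and is contained in none of $S_1,\dots,S_n$. It has the same probability in the real game as under $P_0$, and this is at least $0.98$ by (3). Apply Lemma 4 with $f_t=\gamma z_t$, and Lemma 8. With probability at least $1/3-0.03$, prefix RIP holds and $R_T\ge\beta_0^2n/4$.

*Second bound.* Let $\sigma>0$. Choose $\gamma$ so that $\beta=\gamma\beta_0$ satisfies
$$\beta^2=\min\Big\{\beta_0^2,\ \frac{\sigma^2}{50}\sqrt{N/T}\Big\}.$$
The $\chi^2$ divergence of $\frac12N(\beta,\sigma^2)+\frac12N(-\beta,\sigma^2)$ from $N(0,\sigma^2)$ is $\cosh(\beta^2/\sigma^2)-1$. So the KL divergence is at most $\ln\cosh(\beta^2/\sigma^2)\le\beta^4/(2\sigma^4)$. The chain rule and (3) give
$$\mathrm{KL}(P_0\|P_1)\le\frac TN\cdot\frac{\beta^4}{2\sigma^4}\le\frac1{5000}.$$
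By Pinsker's inequality, the total variation distance is at most $0.01$.

Let $E$ be the event that $S^*$ avoids $H_T$ and is contained in at most $T/8$ queries. By (3) and Markov's inequality, $P_0(E)\ge0.98$. Hence $E$ has probability at least $0.97$ under $P_1$, and therefore in the real game. By Lemmas 4 and 8, with probability at least $1/3-0.04$, prefix RIP holds, $E$ holds, and at least $T/4$ rounds are missed. Then (2) gives $R_T\ge\beta^2T/8$.

Nature uses whichever of the two strategies gives the larger bound. ∎

## 3 Realizable Model under BBRCNP

Under the block condition, the learner can force informative answers by repeating a query $t_0$ times. The question becomes how many coordinates of $S^*$ the query must contain before the answer has to reveal them. For $\kappa>1$ and $k_0\ge2k$, define
$$\alpha=\alpha(\kappa)=\Big(\frac{\kappa-1/\kappa}2\Big)^2=\frac{\delta^2}{1-\delta^2},\qquad\psi(j)=\frac j{k-j}\Big(1-\frac j{k_0}\Big),$$
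with $\psi(k)=\infty$. We show that nature can conceal $j$ coordinates when $\psi(j)<\alpha$, and that the learner can exploit them when $\psi(j)>\alpha$.

### 3.1 Construction

Fix $m\in[k]$ with $\psi(m-1)<\alpha$, and define $\kappa_0\in[1,\kappa)$ by $\alpha(\kappa_0)=\psi(m-1)$. Let $w^*=1_{S^*}/k$. Pad every query to size exactly $k_0$.

In each round nature draws a vector $\xi$ of $d$ independent signs and one more sign $\zeta$. For a query $U\not\supseteq S^*$, put
$$a=\frac{1_{S^*\cap U}}{\sqrt k},\qquad b=\frac{m-1}{k_0\sqrt k}1_U,\qquad\nu=\frac{1_{S^*\setminus U}}{\sqrt{|S^*\setminus U|}},$$
and
$$u=\xi+(G-\langle\xi,\nu\rangle)\nu,\qquad G=\frac{\langle b-a,\xi\rangle+\sqrt{1-\|b\|_2^2}\,\zeta}{\sqrt{1-\|a\|_2^2}}.\tag{4}$$
For $U\supseteq S^*$, put $u=\xi$. Nature plays $x=u/(5k)$.

The learner always sees $\xi(U)/(5k)$. When $U\not\supseteq S^*$, we have $1_{S^*}/\sqrt k=a+\sqrt{1-\|a\|_2^2}\,\nu$, and so
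$$\langle x,w^*\rangle=\frac{\langle b,\xi\rangle+\sqrt{1-\|b\|_2^2}\,\zeta}{5k^{3/2}}.\tag{5}$$
The right side does not depend on $S^*$. In effect, nature spreads the correlation of $m-1$ true coordinates evenly over the query.

### 3.2 Algorithm

The basic operation is a *probe* of a set $V$ with accuracy $\omega$. The learner repeats the query $V$ until at least $t_0$ rounds have passed and the observed $|V|\times|V|$ Gram matrix has smallest eigenvalue at least
$$\Lambda=1+\frac{2\sigma^2}{\omega^2}\big(|V|\ln(1+T)+2\ln(T/p)\big).$$
The probe returns the least squares fit $\hat w$ on $V$ for those rounds. A probe of the empty set returns $0$ at once.

Now fix $m\in[k]$ with $\psi(m)>\alpha$, and put
$$J=\lceil k_0/m\rceil,\qquad g=\tfrac13\min\Big\{1,\ \sqrt{m(1-m/k_0)}-\sqrt{\alpha(k-m)}\Big\}>0.$$

**Algorithm 1.** Start with $w=0$. For $r=1,\frac12,\frac14,\dots$, run the following epoch. Throughout the epoch, predict $\langle x_t,w\rangle$ and probe with accuracy $\omega=gs/k$, where $s=r/(24\kappa\sqrt k)$.

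1. Grow a tree of sets with root $\mathrm{supp}(w)$. Expand each node $B$ with $|B|<k$ as follows.
   - (a) Let $m'=\min\{m,k-|B|\}$, and let $\mathcal F$ consist of all $m'$-subsets of $[d]\setminus B$.
   - (b) Greedily select disjoint members of $\mathcal F$. If $J$ sets $U_1,\dots,U_J$ are found, probe $B\cup U_1\cup\dots\cup U_J$. Delete from $\mathcal F$ a set $U_j$ with the smallest $\|\hat w(U_j)\|_1$, and repeat (b).
   - (c) Otherwise the selection is a maximal disjoint family of fewer than $J$ sets. For each $i$ in its union, make $B\cup\{i\}$ a child of $B$.
2. For each unordered pair of nodes $B,B'$, possibly equal, probe $B\cup B'$ to obtain $\hat w_{B,B'}$.
3. Choose a node $B$ whose estimates $\hat w_{B,B'}$ have Euclidean diameter at most $r/6$ as $B'$ varies. The new $w$ is $\hat w_{B,B}$ with all entries of magnitude at most $r/4$ set to zero.

If step 3 fails to produce a $k$-sparse vector, the learner predicts zero from then on.

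Every query contains $\mathrm{supp}(w)$ and has size at most $\max\{k+(J-1)m,\,2k\}\le k_0+k$. Thus the learner is deterministic and proper, and it observes the features that it predicts with.

### 3.3 Main Result

**Theorem 9.** Let $2k\le k_0\le d$ and $\psi(m-1)<\alpha$. Put $\theta=(\kappa^2-\kappa_0^2)/(4\kappa^4)$. Let $K\le d$ and $t_0\ge C\kappa^4\theta^{-2}K\ln(dT)$. Against every learner with announced queries and budget $k_0$, nature has a strategy under which the following holds with probability at least $1/4$. The features satisfy BBRCNP$(\kappa,K,t_0)$, and $R_T\ge n/(200k^3)$, where
$$n=\left\lfloor\min\Big\{T,\ \frac{\theta t_0}{2500k^2K}\Big(\frac d{kk_0}\Big)^m,\ \frac1{100}\Big(\frac d{k_0}\Big)^k\Big\}\right\rfloor.$$

**Theorem 10.** Let $k_0\ge2k$ and $\psi(m)>\alpha$. Algorithm 1 has budget $k_0+k$. Against every nature, with probability at least $1-p$, either BBRCNP$(\kappa,k_0+2k,t_0)$ fails or
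$$R_T\le A\,d^m\big(t_0+\sigma^2\ln^2(2T/p)\big),$$
where $A$ depends only on $\kappa$, $k$ and $k_0$.

**Corollary 11.** Fix $k$ and $\kappa>1$, and let $m=\lfloor\delta^2k\rfloor+1$. Fix a budget and an order $K$, both sufficiently large in terms of $k$ and $\kappa$. Let $t_0$ be at least a sufficiently large constant times $\ln(dT)$. For $\sigma=0$, the optimal regret with announced queries under BBRCNP$(\kappa,K,t_0)$ is
$$\tilde\Theta\big(\min\{T,\ t_0d^m,\ d^k\}\big).$$
The same holds for every $\sigma\le1$ when $t_0=\tilde O(d^{k-m})$.

*Proof.* We have $j/(k-j)>\alpha$ exactly when $j>\delta^2k$. So $\psi(m-1)<\alpha$ for every $k_0$, and $\psi(m)>\alpha$ for all large $k_0$. Theorem 9 gives the lower bound. The three upper bounds come from predicting zero, Theorem 10 and Theorem 7. ∎

The two theorems rest on three lemmas, proved in Appendix B. The first describes the answers (4).

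**Lemma 12.** We always have $\|u\|_\infty\le5k$. If $|S^*\cap U|<m$, then the covariance matrix of $u$ has condition number at most $\kappa_0^2$, and its spectrum lies in $[\kappa_0^{-2},\kappa_0^2]$.

*Proof of Theorem 9.* Draw $S^*$ uniformly. Nature follows Section 3.1 for $n$ rounds and uses $u_t=\xi_t$ afterwards. Call a round $t\le n$ *exposed* if $|S^*\cap S_t|\ge m$.

Consider the experiment in which the first $n$ labels are always given by (5) plus noise. Its first $n$ queries are independent of $S^*$. So each of them is exposed with probability at most $(kk_0/d)^m$, and contains $S^*$ with probability at most $(k_0/d)^k$. The real game agrees with this experiment until a query contains $S^*$. Therefore, with probability at least $0.98$, none of the first $n$ queries contains $S^*$ and at most $\theta t_0/(25k^2K)$ rounds are exposed. Call this event $E$.

Let $u'_t=\xi_t$ in exposed rounds and $u'_t=u_t$ otherwise. Let $\Sigma_t$ be the covariance of $u'_t$ given the past and $S_t$. Apply Lemma 3(a) and a union bound over blocks. With probability at least $0.99$, every block of $q\ge t_0$ rounds and every $K$-sparse unit vector $v$ satisfy
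$$\Big|\sum\langle u'_t,v\rangle^2-v^\top\Big(\sum\Sigma_t\Big)v\Big|\le\theta q.$$
Replacing $u'_t$ by $u_t$ changes the first sum by at most $25k^2K$ per exposed round. On $E$, the total change is at most $\theta q$.

By Lemma 12, the matrix $\sum\Sigma_t$ has smallest eigenvalue $\lambda\ge q/\kappa^2$ and largest eigenvalue at most $\kappa_0^2\lambda$. So the squared restricted condition number of the block is at most
$$\frac{\kappa_0^2\lambda+2\theta q}{\lambda-2\theta q}\le\kappa^2.$$
The inequality holds because $(\kappa^2-\kappa_0^2)\lambda\ge4\kappa^2\theta q\ge2(1+\kappa^2)\theta q$.

Finally, $\|b\|_2^2\le1/2$, so the squared coefficient of $\zeta$ in (5) is at least $1/(50k^3)$. By Lemma 4, with probability at least $1/3-0.03$, BBRCNP holds and $R_T\ge n/(200k^3)$. ∎

The second lemma bounds the error and the cost of a probe.

**Lemma 13.** Suppose all probed sets have size at most $K-k$. With probability at least $1-p$, either BBRCNP$(\kappa,K,t_0)$ fails or every completed probe satisfies
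$$\|\hat w-w^*(V)\|_2\le\sqrt\alpha\,\|w^*(V^c)\|_2+\omega.\tag{6}$$
Moreover, under BBRCNP, the rounds of any probe, completed or not, satisfy
$$\sum_t\langle x_t,h\rangle^2\le t_0\|h\|_1^2+\kappa^2\Lambda\|h\|_2^2\quad\text{for all $K$-sparse }h.\tag{7}$$

The third lemma shows that step 1(b) keeps the best candidate. Fix a $k$-set $S^*\supseteq\mathrm{supp}(w^*)$.

**Lemma 14.** Let $B\subsetneq S^*$. Let $U^*$ consist of $m'$ coordinates of $S^*\setminus B$ on which $|w^*|$ is largest, and put $\tau=\|w^*(U^*)\|_1/m'$. If $\omega\le g\tau$ and the probes satisfy (6), then $U^*$ is never deleted while $B$ is expanded.

*Proof of Theorem 10.* Assume BBRCNP and (6). We show that every epoch starts with
$$\mathrm{supp}(w)\subseteq\mathrm{supp}(w^*),\qquad\|w-w^*\|_\infty\le r.\tag{8}$$
This holds for the first epoch. Suppose it holds for the current one.

Call a node $B\subseteq S^*$ *complete* if $\|w^*(B^c)\|_\infty\le s$. If $B\subseteq S^*$ is not complete, then $\tau\ge s/k$, so $U^*$ survives by Lemma 14. It meets the maximal disjoint family of step 1(c). Hence some child of $B$ is contained in $S^*$. Since the root is contained in $S^*$, the tree has a complete node $B^*$.

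As $1+\sqrt\alpha\le\kappa$, inequality (6) gives, for every node $B'$,
$$\|\hat w_{B^*,B'}-w^*\|_2\le\kappa\sqrt k\,s+\omega\le r/12.$$
Thus $B^*$ qualifies in step 3. Any qualifying node $B$ has $\hat w_{B,B^*}$ among its estimates, so
$$\|\hat w_{B,B}-w^*\|_2\le r/6+r/12=r/4.$$
Thresholding at $r/4$ now gives (8) with $r/2$ in place of $r$.

Each node has fewer than $k_0$ children, so the tree has at most $k_0^k$ nodes. Each probe in step 1 deletes a set. An epoch therefore makes at most $k_0^kd^m+k_0^{2k}$ probes. By (7) and (8), each of them adds to $R_T$ at most
$$k^2r^2t_0+\kappa^2kr^2\Lambda\le A'\big(r^2t_0+\sigma^2\ln(2T/p)\big),$$
where $A'$ depends only on $\kappa,k,k_0$. Sum this over the epochs with $r\ge1/T$. By (8), all later rounds together add at most $T(k/T)^2\le k^2$. ∎

The constant $A$ is exponential in $k$. A simpler algorithm avoids this, at the cost of a constant factor in the exponent. It gives the following threshold, proved in Appendix B.

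**Theorem 15.** Let $\kappa>1$ depend on $k$. Let the budget $k_0\ge3k$ and the order $K\ge4k$ be polynomially bounded in $k$. Under BBRCNP with announced queries, a regret bound that is a fixed polynomial in $d$, $t_0$ and $\log T$ is achievable if and only if $\kappa=1+O(k^{-1/2})$.

## 4 Agnostic Setting

If nature also chooses the labels, even ideal features do not help. The argument is in the spirit of Cover's lower bound for deterministic prediction [7].

**Theorem 16.** Let $k\le k_0\le d/2$, and let all features be independent signs. Against announced queries, nature can choose labels in $[-1,1]$ that force expected regret at least $kT/(4k_0^2)$. If nature sees only past queries, and the query is new in at most $M$ rounds, it can force expected regret at least $kT/(4k_0^2)-M/k_0$.

Here a query is *new* if $t=1$ or $S_t\ne S_{t-1}$.

*Proof.* Choose a $k_0$-set $A_t\subseteq[2k_0]\setminus S_t$, and let $y_t$ be the average of $x_t$ over $A_t$. Given what the learner sees, $y_t$ has mean zero and variance $1/k_0$. So the learner's expected loss is at least $1/k_0$.

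Let $W$ be an independent uniform $k$-subset of $[2k_0]$. In each round, the comparator $1_W/(2k_0)$ has expected loss
$$\frac1{k_0}-\frac{\mathbf E|W\cap A_t|}{k_0^2}+\frac k{4k_0^2}=\frac1{k_0}-\frac k{4k_0^2}.$$
This proves the first claim. For the second, choose $A_t$ disjoint from $S_{t-1}$. The bound on the learner's loss then holds in every round whose query is not new. ∎

The agnostic algorithm of [13] keeps its query fixed within each mini-batch. Its guarantee therefore cannot be extended to an adversary that sees past queries.

## 5 Conclusions and Future Work

The guarantees of [13] need both a well-conditioned design and unpredictable queries. With predictable queries, the two design conditions of that paper behave very differently. The prefix condition gives no benefit. The block condition restores polylogarithmic dependence on $T$ and reduces the exponent of $d$ from $k$ to $\lfloor\delta^2k\rfloor+1$.

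Three questions remain. Theorems 9 and 10 differ by $k$ in the budget, which leaves the exponent undetermined for some small budgets. With noise and blocks much longer than $d^{k-m}$, we do not know the optimal regret. Finally, we do not know whether the trade-off between random bits and regret in Corollary 6 is tight.

## A Proofs for the Realizable Model under RIP

*Proof of Lemma 8.* A coordinate that becomes heavy at a time in $(2^{j-1},2^j]$ belongs to more than $\rho2^{j-1}$ of the first $\min\{2^j,T\}$ queries. There are at most $2k_0/\rho$ such coordinates. Summing over $0\le j\le\lceil\log_2T\rceil$ gives the bound on $|H_T|$.

For the second claim, write $X_t=\Xi+Z+D$. Row $s$ of $\Xi$ is $\xi_s$. Row $s$ of $Z$ is $\beta_0\zeta_s1_{S^*}$ if $S^*$ avoids $H_s\cup S_s$, and is zero otherwise. Let $v$ be a $K$-sparse unit vector.

By Lemma 3(a) and a union bound over $t\ge C\epsilon^{-2}K\ln d$, with probability at least $0.99$ all such $t$ and $v$ satisfy
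$$(1-\epsilon/4)^2\le\|\Xi v\|_2/\sqrt t\le1.$$
Also, $\|Zv\|_2\le\beta_0\sqrt{kt}\le\epsilon\sqrt t/4$.

The entries of $D$ have magnitude at most $2$. Entry $(s,i)$ can be nonzero only if $i\in L_s$, or if $i\in S^*$ and $L_s$ meets $S^*$. By the definition of heaviness, a coordinate lies in $L_s$ for at most $\rho t$ rounds $s\le t$. So each column of $D$ has at most $k\rho t$ nonzero entries, and
$$\|Dv\|_2\le2\sqrt{k\rho t}\,\|v\|_1\le2K\sqrt{\rho t}=\epsilon\sqrt t/4.$$
The triangle inequality gives $1-\epsilon\le\|X_tv\|_2/\sqrt t\le1+\epsilon$. ∎

*Proof of Theorem 7.* A list of $N'$ independent uniform $k_0$-sets fails to cover a given $k$-set with probability $(1-1/N)^{N'}<d^{-k}$. So some fixed list covers all $k$-sets.

The learner goes through this list. In the *run* for a set $V$, it queries $V$ and predicts by ridge regression on the earlier rounds of that run. The regularizer is $1$, and predictions are clipped to $[-1,1]$.

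Suppose $V\supseteq\mathrm{supp}(w^*)$, and let $A$ be the Gram matrix of the run before round $t$. Lemma 3(b), with a union bound over starting times, gives with probability at least $1-p/2$
$$\Delta_t^2\le Ck_0\ell\,\min\{1,\ x_t(V)^\top(I+A)^{-1}x_t(V)\}.$$
The minimum is at most twice the increase of $\ln\det(I+A)$ in round $t$. So the sum of $\Delta_t^2$ over such a run never exceeds a number $Q=O(k_0^2\ell^2)$.

For an interval of $n$ rounds, put $R=\sum\Delta_t^2$ and $Y=\sum(y_t-\hat y_t)^2-n\sigma^2$. The learner can compute $Y$. By (1) and the $\chi^2$ tail bound, with probability at least $1-p/2$ every interval satisfies
$$|Y-R|\le R/2+\phi(n),\qquad\phi(n)=C\sigma^2\big(\sqrt{n\ell}+\ell\big).$$

The learner ends a run as soon as $Y>3Q/2+\phi(n)$. A run with $V\supseteq\mathrm{supp}(w^*)$ never ends, so there are at most $N'$ runs. A run of length $n$ had not ended one round earlier, so it has $R\le3Q+4\phi(n)+4$. Summing over runs and applying Cauchy–Schwarz completes the proof. ∎

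## B Proofs for the Realizable Model under BBRCNP

*Proof of Lemma 12.* Let $j=|S^*\cap U|$. We may assume $j<k$. Since $\|a\|_1,\|b\|_1\le\sqrt k$, the numerator of $G$ has magnitude at most $3\sqrt k$. Hence $|G\nu(i)|\le3k/(k-j)$. Also $|\langle\xi,\nu\rangle\nu(i)|\le1$. So $\|u\|_\infty\le3k+2\le5k$.

The vector $b-a$ is orthogonal to $\nu$. Write $b-a=\|b-a\|_2\,e$ with a unit vector $e\perp\nu$. By (4), the covariance of $u$ is the direct sum of the identity on $\{e,\nu\}^\perp$ and, in the basis $(e,\nu)$, the matrix
$$\begin{pmatrix}1&\lambda_1\\ \lambda_1&\lambda_1^2+\lambda_2\end{pmatrix},\qquad\lambda_1^2=\frac{\|b-a\|_2^2}{1-\|a\|_2^2},\qquad\lambda_2=\frac{1-\|b\|_2^2}{1-\|a\|_2^2}.$$
This matrix has determinant $\lambda_2$ and trace $2(1-\langle a,b\rangle)/(1-\|a\|_2^2)$. It has a diagonal entry equal to $1$, so $1$ lies between its two eigenvalues. It therefore suffices to show that their ratio $\chi^2\ge1$ is at most $\kappa_0^2$.

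Put $z=j/k$ and $\pi=(m-1)/k_0\le1/2$. Then $\|a\|_2^2=z$ and $\langle a,b\rangle=\pi z$, so
$$1+\alpha(\chi)=\frac{\mathrm{trace}^2}{4\det}=\frac{(1-\pi z)^2}{(1-z)(1-\|b\|_2^2)}.$$
The logarithmic derivative of the right side in $z$ is $\frac1{1-z}-\frac{2\pi}{1-\pi z}\ge0$. So among $j<m$ the largest value occurs at $j=m-1$. There $\|b\|_2^2=\pi z$, and the value is
$$\frac{1-\pi z}{1-z}=1+\psi(m-1)=1+\alpha(\kappa_0).$$
Since $\alpha(\cdot)$ is increasing on $[1,\infty)$, we get $\chi\le\kappa_0$. ∎

*Proof of Lemma 13.* Let $X$ be the design matrix of a completed probe, and let $A=X_V^\top X_V$. Write $\hat w=\bar w+A^{-1}X_V^\top\eta$, where $\bar w$ is the fit to the noiseless labels.

Since $A\succeq\Lambda I\succeq I$, we have $A^{-2}\preceq(2/\Lambda)(I+A)^{-1}$. Lemma 3(b), with a union bound over starting times, then gives $\|\hat w-\bar w\|_2\le\omega$ for all probes with probability at least $1-p$.

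Let $h=\bar w-w^*$. The normal equations say that $\langle Xh(V),Xh\rangle=0$. On the coordinates $V\cup\mathrm{supp}(w^*)$, BBRCNP implies that a positive multiple of $X^\top X$ is within $\delta$ of the identity in operator norm. Therefore
$$\|h(V)\|_2^2=\langle h(V),h\rangle\le\delta\,\|h(V)\|_2\,\|h\|_2.$$
Since $\|h\|_2^2=\|h(V)\|_2^2+\|w^*(V^c)\|_2^2$, this gives $\|h(V)\|_2^2\le\alpha\|w^*(V^c)\|_2^2$. Inequality (6) follows.

For (7), let $h$ be any $K$-sparse vector. Each round contributes at most $\|h\|_1^2$, which settles probes of at most $t_0$ rounds. From a longer probe, remove the last round. The remaining block has at least $t_0$ rounds and did not meet the stopping rule. So some unit vector $v$ supported on $V$ has $\sum\langle x_t,v\rangle^2<\Lambda$ on this block. By BBRCNP, the block contributes at most $\kappa^2\Lambda\|h\|_2^2$. ∎

*Proof of Lemma 14.* Consider a probe of $V=B\cup U_1\cup\dots\cup U_J$ with $U_1=U^*$. Put
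$$f=1_{U^*}-\tfrac1J1_{U_1\cup\dots\cup U_J},\qquad\mu=\|f\|_2^2=m'(1-1/J).$$
Write $|\hat w|$ for the vector of absolute values. It suffices to prove $\langle f,|\hat w|\rangle>0$, since then $\|\hat w(U^*)\|_1$ exceeds the average of the $\|\hat w(U_j)\|_1$.

Let $k'=k-|B|$, and let $n$ be the number of elements of $S^*$ in $U_2\cup\dots\cup U_J$. Outside $B\cup U^*$, the entries of $w^*$ have magnitude at most $\tau$. Hence
$$\langle f,|w^*|\rangle\ge\tau(\mu-n/J),\qquad\|w^*(V^c)\|_2\le\tau\sqrt{k'-m'-n}.$$
By (6), Cauchy–Schwarz and $\omega\le g\tau$,
$$\frac{\langle f,|\hat w|\rangle}{\tau\sqrt\mu}\ge\sqrt\mu\Big(1-\frac n{m'(J-1)}\Big)-\sqrt{\alpha(k'-m'-n)}-g.\tag{9}$$

If $k'=m'$, then $n=0$. The right side of (9) is then at least $\sqrt{1/2}-1/3>0$.

Otherwise $m'=m<k$. Put $z=n/(k-m)\in[0,1]$. Since $k_0\ge2k$, we have $m(J-1)\ge k_0-m\ge2(k-m)$. Thus
$$\frac n{m(J-1)}\le\frac z2,\qquad\sqrt{k'-m-n}\le\sqrt{(k-m)(1-z)}\le\sqrt{k-m}\,\Big(1-\frac z2\Big).$$
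Also $\mu\ge m(1-m/k_0)$. So the right side of (9) is at least
$$\Big(1-\frac z2\Big)\Big(\sqrt\mu-\sqrt{\alpha(k-m)}\Big)-g\ge\frac{3g}2-g>0.\qquad∎$$

*Proof of Theorem 15.* The condition $\kappa=1+O(k^{-1/2})$ is equivalent to $\alpha k=O(1)$.

*Sufficiency.* Let $q=\lceil512\alpha k\rceil=O(1)$. If $q>k$, then $k$ is bounded, and Theorem 10 applies with $m=k$ and with $2k$ in place of $k_0$. So assume $q\le k$.

The learner maintains a $k$-sparse $w$ with $\|w-w^*\|_2\le r$, starting from $w=0$ and $r=1$. In an epoch it predicts with $w$ and probes $V=\mathrm{supp}(w)\cup U$ for every $q$-set $U$, with accuracy $r/\sqrt{512k}$. Call the result $\hat w_U$. Since $\|w^*(V^c)\|_2\le r$, inequality (6) shows that $v=w^*$ satisfies the convex constraints
$$\|(v-\hat w_U)(U)\|_2\le e:=r\sqrt{q/(128k)}\qquad\text{for all }U.$$
The learner takes any $v\in\mathbb R^d$ that satisfies them.

Any $q$ coordinates of $v-w^*$ have norm at most $2e$. By averaging, any $2k$ coordinates have norm at most $2e\sqrt{2k/q}=r/4$. Let $w'$ keep the $k$ largest entries of $v$ in magnitude, and let $W=\mathrm{supp}(w')\cup\mathrm{supp}(w^*)$. Then $w'$ is a best $k$-sparse approximation to $v(W)$, so
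$$\|w'-w^*\|_2\le2\|v(W)-w^*\|_2\le r/2.$$
The next epoch uses $w'$ and $r/2$. Each epoch makes at most $d^q$ probes. Summing (7) as in the proof of Theorem 10 gives
$$R_T=O\big(k^2d^q(t_0+\sigma^2\ln^2(2T/p))\big).$$

*Necessity.* Suppose $\alpha k\to\infty$ along a sequence of values of $k$. Decreasing $\kappa$ only restricts nature, so we may assume $\kappa\le2$, and hence $\alpha<1$.

Take $m=1+\lfloor\alpha k/4\rfloor$. Then $m\to\infty$ and $\psi(m-1)\le\alpha/3$. The function $\sqrt{\alpha(\cdot)}$ is $1$-Lipschitz on $[1,\infty)$, so
$$\kappa-\kappa_0\ge(1-3^{-1/2})\sqrt\alpha,$$
and thus $\theta=\Omega(k^{-1/2})$.

Let $d$ be a sufficiently large fixed power of $k$, and let $T=d^m$. Theorem 9 applies with $t_0$ polynomial in $k$, and gives $R_T\ge d^{m/2}$ for large $k$. This exceeds every fixed polynomial in $d$, $t_0$ and $\log T$. ∎
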